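\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,d}
\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Sharp A Priori Rates of Non-Sticking to Hyperplanes\\ in Conservative Polynomial ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a polynomial ODE in $\R^n$ with a compact invariant set, an invariant probability measure of bounded density, and Wronskian $Q=\det[\dot x\mid\dots\mid x^{(n)}]\not\equiv0$. We prove that almost every trajectory spends a fraction of time $O(\eps^{1/(n+1/\theta)})$ within distance $\eps$ of a hyperplane, where $\theta>0$ is the integrability index of $1/Q$. The bound is uniform over hyperplanes and horizons $T\ge1$, and its exponent is attained for $n\ge3$ and every positive integer $1/\theta$. This strengthens a qualitative theorem of Semenov and Fradkov. For divergence-free or Hamiltonian systems with arbitrary fixed nonlinear terms and almost every affine part of the same type, no hypothesis on $Q$ is needed. For almost every bounded trajectory of such a system, the largest fraction over hyperplanes and horizons has exact order $\eps^{1/(n+1)}$ if the trajectory meets $\{Q=0\}$, and $\eps^{1/n}$ otherwise.
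\end{abstract}

\section{Introduction}

The parameters of a dynamical system can be estimated from one trajectory only if that trajectory is rich enough. In identification and adaptive control, richness is expressed by persistent excitation (PE) and its variants \cite{NA}. An autonomous system has no input with which to enforce PE. One would therefore like to deduce it from the form of the equations, before the parameters are known.

Padoan, Scarciotti and Astolfi \cite{PSA} gave a rank condition that does this for almost periodic systems. Semenov and Fradkov \cite{SF} treated conservative polynomial systems, which may be chaotic. They assumed that a Wronskian determinant $Q$ is not identically zero. For almost every trajectory and each hyperplane, they proved that the limiting fraction of time spent within distance $\eps$ of the hyperplane tends to zero with $\eps$. Integral PE of the affine regressor follows. Other recent papers study when one trajectory determines an analytic system \cite{Sh,BHOT}, and how recovery depends on the moment matrix of an invariant measure \cite{GAL}. To our knowledge, no rate has been obtained in the theorem of \cite{SF}.

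The present paper finds the rate. Under the hypotheses of \cite{SF} we prove a power law, uniform in the hyperplane and the horizon, whose exponent cannot be increased in general. For special systems this exponent deteriorates as the order of the interactions grows. We then show that such systems are exceptional. Fix any divergence-free or Hamiltonian nonlinear terms. For almost every affine part of the same type and almost every bounded trajectory, the exact exponent of the worst-case fraction is $1/n$ or $1/(n+1)$, whatever the degree. In this case $Q$ need not be computed at all. A complementary theorem covers dissipative systems whose terms of degree at most two are generic.

From \cite{SF} we take the idea of combining $Q$, an ergodic theorem, and the zero bound of Novikov and Yakovenko \cite{NY}. The polynomial $Q$ is an extactic polynomial in the sense of \cite{Pe}. The one-dimensional sublevel estimate we use is classical \cite{CCW,KM}. By itself it handles only trajectories that stay away from the points where its constant blows up, whereas a recurrent trajectory may approach such points infinitely often. Our main work is to show that this constant is integrable. For generic parameters we use the restriction inequality for complex singularity exponents \cite{DK} to reduce the question to the Krylov determinant. Its singularities on the space of all matrices were studied by Walters \cite{Wa}.

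Section~\ref{sec:prelim} defines the quantity to be estimated, and Section~\ref{sec:problem} states the problem. The results are in Section~\ref{sec:main}. Section~\ref{sec:example} finds the exact rate for the three-wave model, and Section~\ref{sec:concl} concludes. The general results are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Affine Excitation and the Sticking Function}

Let $\Phi^t$ be a flow in $\R^n$, $n\ge2$, and put
\[
 \phi_x(t)=\begin{bmatrix}\Phi^tx\\1\end{bmatrix},\qquad
 G_T(x)=\frac1T\int_0^T\phi_x(t)\phi_x(t)^\top\dd t .
\]
Following \cite{SF}, a bounded trajectory is \emph{affinely integrally exciting} if $\liminf_{T\to\infty}\lambda_{\min}(G_T(x))>0$. For an affine hyperplane $H$ let
\[
 S_\eps(x;H,T)=\frac1T\bigl|\{t\in[0,T]:\dist(\Phi^tx,H)<\eps\}\bigr|,
\]
where $|\cdot|$ denotes the length of a set of times. The non-sticking property proved in \cite{SF} is
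\begin{equation}\label{eq:SF}
 \lim_{\eps\to0}\limsup_{T\to\infty}S_\eps(x;H,T)=0\qquad\text{for every }H.
\end{equation}
We estimate a larger quantity.

\begin{definition}[Sticking function]
$S_\eps(x)=\sup_{T\ge1}\sup_H S_\eps(x;H,T)$.
\end{definition}

By Fatou's lemma $S_\eps(x;H,T)$ is lower semicontinuous in $x$. Hence $S_\eps$ and the similar suprema below are measurable.

\section{Problem Statement}\label{sec:problem}

Let $f$ be a polynomial vector field of degree $d$, and consider
\begin{equation}\label{eq:ode}
 \dot x=f(x),\qquad x\in\R^n .
\end{equation}
The $j$-th time derivative of the solution through $x$ is the polynomial vector $u_j(x)=L_f^{j-1}f(x)$, where $L_f=f\cdot\nabla$. Put
\[
 M=[u_1\mid\dots\mid u_n],\qquad Q=\det M,\qquad
 \deg Q\le D:=n+\tfrac12(d-1)n(n+1).
\]

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(A\arabic*),nosep]
 \item $K\subset\R^n$ is compact and $\Phi^t(K)\subset K$ for all $t\in\R$.
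 \item $\mu$ is an invariant probability measure on $K$ with bounded Lebesgue density.
 \item $Q\not\equiv0$.
\end{enumerate}
\end{assumption}

These are the hypotheses of \cite{SF} without the positive lower bound on the density. Define the \emph{integrability index}
\[
 \theta=\sup\Bigl\{s>0:\int_K|Q|^{-s}\dd\mu<\infty\Bigr\}.
\]
Under Assumption~\ref{ass} we have $1/D\le\theta\le\infty$. Indeed, after a rotation $Q$ is a constant times a monic polynomial in $x_1$. Factoring it and applying H\"older's inequality bounds $\int|Q|^{-s}\dd x_1$ over a bounded interval, uniformly in the other variables, whenever $sD<1$.

For almost all parameters there is a much better bound, which does not involve $d$. Let $\g$ be either the space $\mathfrak{sl}_n(\R)$ of traceless matrices or, for even $n$, the space $\mathfrak{sp}_n(\R)$ of Hamiltonian matrices $JS$. Here $S=S^\top$ and $J$ is the standard symplectic matrix.

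\begin{proposition}[Integrability for almost all parameters]\label{prop:generic}
Let $g$ be any polynomial vector field. For Lebesgue-almost every $(A,v)\in\g\times\R^n$, the field $f(x)=g(x)+Ax+v$ has $Q\not\equiv0$, and $|Q|^{-s}$ is locally integrable on $\R^n$ for all
\[
 0<s<\theta_n:=\frac12+\frac3{2n+2}.
\]
\end{proposition}

We ask how fast $S_\eps(x)$ tends to zero under Assumption~\ref{ass}, and what its exact order is for typical parameters.

\section{Main Results}\label{sec:main}

\subsection{All Nondegenerate Systems}

\begin{theorem}[Uniform power law]\label{thm:power}
Let Assumption~\ref{ass} hold, and set
\[
 \alpha=\frac1{n+1/\theta}\ \ge\ \frac1{n+D}.
\]
There is a measurable function $B:K\to[0,\infty]$, finite on an invariant set of full measure, such that
\begin{equation}\label{eq:power}
 S_\eps(x)\le B(x)\,\eps^\alpha\qquad\text{for all }\eps>0.
\end{equation}
Moreover, $\mu\{B>\lambda\}\le C/\lambda$ for some constant $C$ and all $\lambda>0$.
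\end{theorem}

This contains the main theorem of \cite{SF}, since \eqref{eq:power} implies \eqref{eq:SF}. There is no logarithmic loss, although $|Q|^{-\theta}$ need not be integrable. The exponent is optimal even for one fixed hyperplane and $T\to\infty$.

\begin{proposition}[Optimality]\label{prop:sharp}
For all integers $n\ge3$ and $k\ge1$ there is a divergence-free field of degree at most $2n+k+1$ that satisfies Assumption~\ref{ass}, with constant density and $\theta=1/k$, and has the following property. For every $x\in K$ there are a hyperplane $H$ and $c>0$ such that
\[
 \lim_{T\to\infty}S_\eps(x;H,T)\ge c\,\eps^{1/(n+k)},\qquad 0<\eps\le1 .
\]
\end{proposition}

Thus for fixed $n\ge3$ the worst exponent has order $1/d$. The proof of Theorem~\ref{thm:power} also bounds the excitation level at all horizons at once.

\begin{corollary}[Excitation level]\label{cor:level}
Under Assumption~\ref{ass} there is $c>0$, depending only on $f$ and $K$, such that for $0<\delta\le1$
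\[
 \mu\Bigl\{x:\inf_{T\ge1}\lambda_{\min}(G_T(x))<c\,\delta^2\Bigr\}\le8\,\mu\{|Q|<\delta\}.
\]
The right-hand side is $O(\delta^s)$ for every $s<\theta$.
\end{corollary}

\subsection{The Exact Rate}

Put
\[
 m(x)=\begin{cases}n+1&\text{if }Q(\Phi^tx)=0\text{ for some }t\ge0,\\ n&\text{otherwise.}\end{cases}
\]

\begin{theorem}[Exact rate]\label{thm:exact}
Let Assumption~\ref{ass} hold with $\theta>\frac12+\frac1{\max(n,3)}$. Then for $\mu$-almost every $x$ there are constants $0<c(x)\le C(x)<\infty$ such that
\begin{equation}\label{eq:exact}
 c(x)\,\eps^{1/m(x)}\le S_\eps(x)\le C(x)\,\eps^{1/m(x)},\qquad0<\eps\le1 .
\end{equation}
\end{theorem}

\begin{theorem}[Exact rate for almost all parameters]\label{thm:apriori}
Let $g$ be a polynomial vector field of any degree. For almost every $(A,v)\in\g\times\R^n$, the system $\dot x=g(x)+Ax+v$ satisfies \eqref{eq:exact} $\mu$-almost everywhere, for every pair $(K,\mu)$ satisfying \textup{(A1)} and \textup{(A2)}. In particular:
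\begin{enumerate}[label=\textup{(\roman*)},nosep]
 \item If $\operatorname{div}g=0$, then for almost every $(A,v)$, estimate \eqref{eq:exact} holds for Lebesgue-almost every $x$ whose trajectory is bounded on $\R$.
 \item Let $\mathcal H_0$ be a polynomial with $\mathcal H_0(x)/\|x\|^2\to\infty$ as $\|x\|\to\infty$, and let $n$ be even. For almost every symmetric $S$ and vector $b$, the system with Hamiltonian $\mathcal H_0+\frac12x^\top Sx+b\cdot x$ satisfies \eqref{eq:exact} for almost every $x\in\R^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For all $n\ge2$ we have $\frac3{2n+2}>\frac1{\max(n,3)}$. So Proposition~\ref{prop:generic} and (A2) give the hypotheses of Theorem~\ref{thm:exact}. In (i), let $K$ be the set of points whose whole trajectory lies in a given closed ball. In (ii), let $K$ be a sublevel set of the Hamiltonian. These sets are compact and invariant, and countably many of them cover the points in question. On each one of positive volume, use normalized Lebesgue measure.
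\end{proof}

\begin{remark}
The lower bound in \eqref{eq:exact} concerns the supremum over horizons. For the limit $T\to\infty$, Theorems~\ref{thm:exact} and~\ref{thm:apriori} give only the upper bound.
\end{remark}

\begin{remark}
The proofs of Theorems~\ref{thm:power} and~\ref{thm:exact} use the density of $\mu$ only to obtain $\theta\ge1/D$. They apply to any invariant probability measure on $K$ with the required positive index. The proof of \eqref{eq:power} also applies to a polynomial regressor $\psi:\R^n\to\R^r$ and hyperplanes in $\R^r$. One takes $Q=\det[L_f\psi\mid\dots\mid L_f^r\psi]$, assumed nonzero, and $\alpha=1/(r+1/\theta)$.
\end{remark}

\subsection{Systems with Dissipation}

Dissipative systems are left for future work in \cite{SF}. Their trajectories may stick to an equilibrium. If the terms of degree at most two are generic, this is the only obstruction, for every initial condition.

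\begin{theorem}[Every bounded trajectory]\label{thm:diss}
Let $g$ be any polynomial vector field. For almost every polynomial field $p$ of degree at most $2$, the field $f=g+p$ has the following property. For each compact $K\subset\R^n$ there are $C,\gamma,\beta>0$ such that, whenever $\Phi^tx\in K$ for all $t\ge0$,
\begin{equation}\label{eq:diss}
 S_\eps(x;H,T)\le V_\delta(x,T)+C(\eps/\delta^\gamma)^{\beta},\qquad
 V_\delta(x,T):=\frac1T\bigl|\{t\in[0,T]:\|f(\Phi^tx)\|<\delta\}\bigr|,
\end{equation}
for all $H$, $T\ge1$ and $\eps,\delta>0$. A forward-bounded trajectory of such a field satisfies \eqref{eq:SF} if and only if $\lim_{\delta\to0}\limsup_{T\to\infty}V_\delta(x,T)=0$.
\end{theorem}

\section{Illustrative Example}\label{sec:example}

The example of \cite{SF} is the three-wave system in $\CC^3=\R^6$,
\[
 i\dot A_1=\kappa_1\overline{A_2}A_3,\qquad i\dot A_2=\kappa_2\overline{A_1}A_3,\qquad i\dot A_3=\kappa_3A_1A_2 .
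\]
It has no free affine terms, so Theorem~\ref{thm:apriori} does not apply, but $Q$ can be found explicitly. Let all $\kappa_j>0$. Multiplying $A_j$ by $\sqrt{\kappa_1\kappa_2\kappa_3/\kappa_j}$ reduces the system to $\kappa_j=1$ and distorts distances by bounded factors. Put
\begin{gather*}
 r=|A_3|^2,\qquad I_1=|A_1|^2+r,\qquad I_2=|A_2|^2+r,\qquad E=\operatorname{Re}(A_1A_2\overline{A_3}),\\
 p(r)=r(I_1-r)(I_2-r),\qquad(\nu_1,\nu_2,\nu_3)=(2r-I_2,\ 2r-I_1,\ 2r-I_1-I_2).
\end{gather*}
Differentiation shows that $I_1,I_2,E$ are first integrals and that
\begin{equation}\label{eq:triad}
 \dot r^2=4(p(r)-E^2),\quad \ddot r=2p'(r),\quad \ddot A_j=\nu_jA_j,\quad \operatorname{Im}(\overline{A_j}\dot A_j)=-E .
\end{equation}

\begin{proposition}[Wronskian of the three-wave model]
\[
 Q=\pm E^3I_1^2I_2^2(I_1-I_2)^2R(r),\qquad R=64(p-E^2)+4p'p''+\nu_1\nu_2\nu_3 .
\]
\end{proposition}

\begin{proof}
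All $\nu_j$ have the same time derivative $\eta=2\dot r$. Hence $A_j^{(k)}=a_k(\nu_j)A_j+b_k(\nu_j)\dot A_j$, where the pairs $(a_k,b_k)$ for $k=1,\dots,6$ are
\begin{gather*}
 (0,1),\quad(\nu,0),\quad(\eta,\nu),\quad(\dot\eta+\nu^2,\,2\eta),\quad(\ddot\eta+4\eta\nu,\,3\dot\eta+\nu^2),\\
 (\dddot\eta+4\eta^2+7\dot\eta\nu+\nu^3,\ 4\ddot\eta+6\eta\nu).
\end{gather*}
Reduce $\nu^3$ modulo $\prod_j(\nu-\nu_j)$. Up to sign, $Q$ is then the product of the three determinants $\operatorname{Im}(\overline{A_j}\dot A_j)$, the squared Vandermonde determinant of the $\nu_j$, and the determinant of the coefficients of the six pairs. Elimination with the first five pairs shows that the last determinant is
\[
 \pm\bigl(\dddot\eta-2\eta^2-(\nu_1+\nu_2+\nu_3)\dot\eta+\nu_1\nu_2\nu_3\bigr).
\]
By \eqref{eq:triad}, $\eta^2=16(p-E^2)$, $\dot\eta=4p'$ and $\dddot\eta=96(p-E^2)+8p'p''$. Finally, $\nu_1+\nu_2+\nu_3=p''$.
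\end{proof}

\subsection{The Exact Rate in the Three-Wave Model}

For almost every initial state, $EI_1I_2(I_1-I_2)\ne0$ and $r$ oscillates periodically between simple roots $r_-<r_+$ of $p-E^2$. For fixed $I_1,I_2$, only finitely many values of $E$ give the cubic $R$ a multiple root or a root in common with $p-E^2$. The three integrals are functionally independent, so these cases form a null set. Along every remaining trajectory, $Q$ is a periodic function of time with only simple zeros. Lemmas~\ref{lem:window} and~\ref{lem:lower} below then show that $S_\eps$ has exact order
\[
 \eps^{1/7}\quad\text{if $R$ has a root in }(r_-,r_+),\qquad\eps^{1/6}\quad\text{otherwise.}
\]
This holds for all positive $\kappa_j$, and both cases have positive measure. If $I_2>2I_1$ and $E\to0$, then
\[
 R(r_-)\to-9I_1I_2(I_1+I_2)<0,\qquad R(r_+)\to9I_1(I_2-2I_1)(I_2-I_1)>0 .
\]
If instead $E^2$ is close to the maximum of $p$ on $[0,\min I_j]$, then $r$ stays near a critical point $r_c<\frac12\min I_j$. There $R$ is close to $\nu_1\nu_2\nu_3<0$.

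\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{ass}, non-sticking holds with a power rate governed by the singularities of the Wronskian. For almost every traceless or Hamiltonian affine part, the exact exponent of the sticking function is $1/n$ or $1/(n+1)$, regardless of the order of the interactions. We have not determined the exact order of the limiting fraction as $T\to\infty$ for typical systems. It also remains to be seen which smaller families of parameters suffice in Theorem~\ref{thm:apriori}.

\appendix

\section{Proof of Parametric Integrability}

We use two known facts about singularity exponents.
\begin{enumerate}[label=(F\arabic*)]
 \item \cite[Proposition 2.2]{DK} Let $P$ be a polynomial on $\CC^l$ and $Y$ a complex affine subspace with $P|_Y\not\equiv0$. Let $y\in Y$. If $|P|^{-2s}$ is integrable near $y$ in $Y$ for every $s<s_0$, then it is integrable near $y$ in $\CC^l$ for every $s<s_0$.
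 \item \cite[Corollary 2]{Sa} Let $P$ be a real polynomial. If $|P|^{-2s}$ is locally integrable on $\CC^l$ for every $s<s_0$, then $|P|^{-s}$ is locally integrable on $\R^l$ for every $s<s_0$. (On a resolution of singularities defined over $\R$, the real integrability conditions are among the complex ones.)
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Let $\g_\CC$ be the complexification of $\g$. For $A\in\g_\CC$ with eigenvalues $\zeta_1,\dots,\zeta_n$ and $v\in\CC^n$, put
\[
 \Gamma(A,v)=\det[v\mid Av\mid\dots\mid A^{n-1}v],\qquad\Delta(A)=\prod_{i<j}|\zeta_i-\zeta_j| .
\]
Almost every $A$ has distinct eigenvalues. It suffices to consider $\frac12<s<\theta_n$. Note that $\theta_n\le1$.

\textbf{Step 1: integration in $v$.}
Fix $A$ with distinct eigenvalues. After a unitary change of basis, $A$ is upper triangular. Then $A=U\operatorname{diag}(\zeta)U^{-1}$, where $U$ is upper triangular with unit diagonal. Thus
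\[
 |\Gamma(A,v)|=\Delta(A)\prod_i|(U^{-1}v)_i|,
\]
and $(U^{-1}v)_i-v_i$ depends only on $v_{i+1},\dots,v_n$. Since $s<1$, the integral of $|v_i+c|^{-2s}$ over a fixed disc is bounded uniformly in $c\in\CC$. Integrating in $v_1,\dots,v_n$ in this order gives
\[
 \int_{\|v\|\le\rho}|\Gamma(A,v)|^{-2s}\dd v\le C_{\rho,s}\,\Delta(A)^{-2s}.
\]

\textbf{Step 2: integration in $A$.}
Let $\mathfrak b=\mathfrak h\oplus\mathfrak n$ be a Borel subalgebra of $\g_\CC$, with $\mathfrak h$ its diagonal part. Let $\mathcal U$ be $SU(n)$ or the compact symplectic group, respectively. For measurable $F\ge0$ we have the standard integration formula
\[
 \int_{\g_\CC}F(A)\dd A=c\int_{\mathcal U}\int_{\mathfrak h}\int_{\mathfrak n}
 F\bigl(u(\Lambda+X)u^{-1}\bigr)\prod_{\chi>0}|\chi(\Lambda)|^2\dd X\dd\Lambda\dd u,
\]
where $\chi$ runs over the positive roots. The weight is the real Jacobian of $\operatorname{ad}(\Lambda+X)$ on $\g_\CC/\mathfrak b$. For general matrices this formula yields Ginibre's eigenvalue density \cite{Gi}. The matrices $\Lambda+X$ and $\Lambda$ have the same eigenvalues. So $\Delta^{-2s}$ is locally integrable on $\g_\CC$ provided that $\Delta^{-2s}\prod_{\chi>0}|\chi|^2$ is locally integrable on $\mathfrak h$.

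For $\mathfrak{sl}_n$ this function is $\Delta^{2-2s}$, which is locally bounded.

For $\mathfrak{sp}_n$, $n=2N$, the eigenvalues are $\pm\lambda_1,\dots,\pm\lambda_N$, and the positive roots are $2\lambda_j$ and $\lambda_i\pm\lambda_j$ for $i<j$. With $z_j=\lambda_j^2$ we have $\Delta=\prod_j|2\lambda_j|\prod_{i<j}|z_i-z_j|^2$. In the variables $z_j$ the integrand becomes a constant times
\[
 \prod_j|z_j|^{-s}\prod_{i<j}|z_i-z_j|^{2-4s}
 \le\frac1N\sum_{i=1}^N|z_i|^{-s}\prod_{j\ne i}|z_j|^{-s}|z_i-z_j|^{-b},\qquad b=N(2s-1).
\]
Here we used the inequality of arithmetic and geometric means. The condition $s<\theta_n=\frac{N+2}{2N+1}$ is equivalent to $s+b<2$. Also
\[
 |z_j|^{-s}|z_i-z_j|^{-b}\le|z_j|^{-s-b}+|z_i-z_j|^{-s-b}.
\]
So in the $i$-th summand, the integral in each $z_j$ ($j\ne i$) over a disc is bounded uniformly in $z_i$. The remaining integral in $z_i$ converges.

In both cases, $|\Gamma|^{-2s}$ is locally integrable on $\g_\CC\times\CC^n$.

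\textbf{Step 3: restoring the nonlinear terms.}
Let $P(\tau,x,A,v)$ be the Wronskian of the field $\tau g+Ax+v$ at $x$. It is a polynomial, homogeneous of degree $n(n+1)/2$ in $(\tau,A,v)$, and
\[
 P(0,x,A,v)=\Gamma(A,Ax+v).
\]
The substitution $v\mapsto Ax+v$ is a volume-preserving polynomial automorphism. So $|P|^{-2s}$ is locally integrable on the complex hyperplane $\{\tau=0\}$ for all $s<\theta_n$. By (F1), it is integrable in a full neighborhood of each point $(0,x_0,0,0)$. Dilating $(\tau,A,v)$ shows that it is locally integrable everywhere.

By Fubini's theorem and a countable exhaustion, $|P(\tau_0,\cdot)|^{-2s}$ is locally integrable for some $\tau_0\ne0$. By homogeneity the same holds for $\tau_0=1$.

\textbf{Step 4: real parameters.}
By (F2), $|P(1,\cdot)|^{-s}$ is locally integrable on $\R^n\times\g\times\R^n$ for all $s<\theta_n$. Apply Fubini's theorem to countably many balls and a sequence $s\uparrow\theta_n$. For almost every $(A,v)$, the polynomial $Q=P(1,\cdot,A,v)$ has the stated integrability. In particular it is nonzero.
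\end{proof}

\section{Technical Lemmas for the Main Theorems}

Constants $c,C>0$ may depend on $f$, $K$ and the fixed exponents. They do not depend on the point, the hyperplane, $\eps$ or $\delta$. Lemma~\ref{lem:sub} needs only that $K$ is compact. The other lemmas are stated under Assumption~\ref{ass}.

\subsection*{Estimates on one time window}

We use the Novikov--Yakovenko theorem \cite{NY} in the following form. \emph{Given $f$, a compact set $K$ and a bound on $\deg P$, there is $N$ such that for every solution $x:[0,1]\to K$ and every such polynomial $P$, the function $P(x(t))$ either vanishes identically or has at most $N$ zeros.}

\begin{lemma}[Sublevel estimate]\label{lem:sub}
Let $h(t)=P(x(t))$ be as above, with $\deg P$ bounded. For $j\ge1$ and all $\eps,\lambda>0$,
\begin{align}
 \bigl|\{t\in[0,1]:|h|<\eps,\ |h^{(j)}|\ge\lambda\}\bigr|&\le C(\eps/\lambda)^{1/j},\label{eq:sub1}\\
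 \bigl|\{t\in[0,1]:|h|<\eps,\ \max_{1\le i\le j}|h^{(i)}|\ge\lambda\}\bigr|&\le C(\eps/\lambda)^{1/j},\label{eq:sub2}
\end{align}
with $C$ independent of $\lambda$ and of the coefficients of $P$.
\end{lemma}

\begin{proof}
Apply the zero bound to $L_f^jP\pm\lambda$. It shows that $\{|h^{(j)}|\ge\lambda\}$ is a union of boundedly many intervals. Suppose $\{|h|<\eps\}$ meets one of them in a set of length $l>0$. Choose successively $j+1$ points of this set at mutual distances at least $l/(2j+1)$. The divided difference of $h$ at these points equals $h^{(j)}(t_*)/j!$ for some $t_*$ in the interval. Hence
\[
 \lambda/j!\le(j+1)\,\eps\,\bigl((2j+1)/l\bigr)^j,
\]
which proves \eqref{eq:sub1}. For $\eps\le\lambda$, summing over $i$ gives \eqref{eq:sub2}. For $\eps>\lambda$ it is trivial.
\end{proof}

For $y\in K$ write $q(t)=Q(\Phi^ty)$. Each derivative of $q$ is bounded uniformly in $y\in K$ and $t\in\R$. Define
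\begin{align*}
 s_\eps(y)&=\sup_HS_\eps(y;H,1),&
 \ell_\delta(y)&=|\{t\in[0,1]:|q(t)|<\delta\}|,\\
 w_k(y)&=\min_{0\le t\le1}\max_{0\le i\le k}|q^{(i)}(t)|,&
 J_s(y)&=\int_0^1|q(t)|^{-s}\dd t .
\end{align*}
By invariance, $\int\ell_\delta\dd\mu=\mu\{|Q|<\delta\}$, and $\int J_s\dd\mu=\int|Q|^{-s}\dd\mu<\infty$ for $0<s<\theta$.

\begin{lemma}[One window]\label{lem:window}
For $k\ge0$, $y\in K$ and $\eps,\delta>0$,
\begin{align}
 s_\eps(y)&\le\ell_\delta(y)+C(\eps/\delta)^{1/n},\label{eq:win1}\\
 s_\eps(y)&\le C\bigl(\eps/w_k(y)\bigr)^{1/(n+k)}.\label{eq:win2}
\end{align}
\end{lemma}

\begin{proof}
Let $H=\{a\cdot x+b=0\}$ with $\|a\|=1$, and put $h(t)=a\cdot\Phi^ty+b$. Choose an orthogonal matrix $O$ with first row $a$. The first row of $OM(\Phi^ty)$ is $(h',\dots,h^{(n)})$. Expanding the determinant along this row gives $q=\sum_{j=1}^nc_j(t)h^{(j)}$. Each derivative of $c_j$ is bounded uniformly in $y$, $t$ and $O$. By the Leibniz rule,
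\[
 \max_{0\le i\le k}|q^{(i)}(t)|\le C\max_{1\le j\le n+k}|h^{(j)}(t)| .
\]
Now \eqref{eq:sub2} gives \eqref{eq:win2}. Taking $k=0$ and applying \eqref{eq:sub2} at the times when $|q|\ge\delta$ gives \eqref{eq:win1}.
\end{proof}

\begin{lemma}[Osculating hyperplane]\label{lem:lower}
For every $x\in K$ there is $c(x)>0$ such that $S_\eps(x)\ge c(x)\eps^{1/m(x)}$ for $0<\eps\le1$.
\end{lemma}

\begin{proof}
Write $m=m(x)$. If $m=n$, take $t_0=0$. If $m=n+1$, take $t_0\ge0$ with $Q(\Phi^{t_0}x)=0$. In both cases some unit vector $a$ is orthogonal to $u_1,\dots,u_{m-1}$ at $\Phi^{t_0}x$. Let $H$ be the hyperplane through this point with normal $a$. Taylor's formula gives $\dist(\Phi^tx,H)\le C|t-t_0|^m$. Take $T=t_0+1$.
\end{proof}

\subsection*{Integrability of the window constants}

Let $Y$ be the invariant set of points $y\in K$ such that $Q(\Phi^ty)\ne0$ for all $t\in\R$.

\begin{lemma}[Negative moments]\label{lem:moments}\leavevmode
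\begin{enumerate}[label=\textup{(\alph*)},nosep]
 \item If $k\ge0$ and $0<p<\theta-\frac1{k+1}$, then $\int_Kw_k^{-p}\dd\mu<\infty$.
 \item If $0<p<\theta-\frac12$, then $\int_Yw_0^{-p}\dd\mu<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $s=p+\frac1{k+1}<\theta$. Suppose $w_k(y)<w\le1$, and let $t_0$ attain the minimum defining $w_k(y)$. By Taylor's formula, $|q(t)|\le Cw$ for $|t-t_0|\le w^{1/(k+1)}$. The part of this interval inside $[0,1]$ has length at least $w^{1/(k+1)}$. Hence $J_s(y)\ge cw^{-p}$. Letting $w\downarrow w_k(y)$, we find $w_k^{-p}\le1+CJ_s$ on $K$.

(b) For $y\in Y$ the function $q$ has constant sign on $\R$, say positive. Then
\[
 0\le q(t)+q'(t)\tau+C\tau^2\qquad\text{for all }\tau\in\R,
\]
so $q'(t)^2\le4Cq(t)$. This is Glaeser's inequality \cite{Gl}. If $w_0(y)<w\le1$ and $t_0$ is a minimum point, it gives $|q(t)|\le Cw$ for $|t-t_0|\le w^{1/2}$. As in (a), $w_0^{-p}\le1+CJ_{p+1/2}$ on $Y$.
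\end{proof}

\begin{lemma}[Endpoint estimate]\label{lem:end}
Let $\theta<\infty$ and $\Omega(y)=\sup_{\delta>0}\delta^{-\theta}\ell_\delta(y)$. Then $\int\Omega^p\dd\mu<\infty$ for $0<p<1$.
\end{lemma}

\begin{proof}
Let $k=\lfloor1/\theta\rfloor$, so that $k\theta\le1$ and $\theta>\frac1{k+1}$. Put $w=\min(1,w_k)$. By Lemma~\ref{lem:moments}(a), $w^{-\sigma}$ is integrable for some $\sigma>0$. In particular $w>0$ almost everywhere.

Fix $y$ with $w=w(y)>0$. Divide $[0,1]$ into closed intervals $I$ of equal length $r\in[w/2,w]$, and set
\[
 \omega(t)=\max_{0\le i\le k}r^i|q^{(i)}(t)|,\qquad\omega_I=\min_I\omega .
\]
On $[0,1]$ we have $\omega\ge r^kw\ge r^{k+1}$. For $t,t'\in I$, Taylor's formula for each $q^{(i)}$ gives
\[
 \omega(t')\le e\,\omega(t)+Cr^{k+1}\le C\omega(t).
\]
Therefore
\begin{equation}\label{eq:omega}
 |q|\le C\omega_I\ \text{ on }I,\qquad\omega_I\ge c\,w^{k+1}.
\end{equation}

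We claim that $|\{t\in I:|q|<\delta\}|\le Cr(\delta/\omega_I)^\theta$ for all $\delta>0$. This is trivial for $\delta>\omega_I$. Let $\delta\le\omega_I$. At each point of the set there is $i$ with $1\le i\le k$ and $|q^{(i)}|\ge\omega_Ir^{-i}$; for $k=0$ the set is empty. By \eqref{eq:sub1} with $P=Q$, its length is at most $C\sum_{i=1}^kr(\delta/\omega_I)^{1/i}$. The claim follows because $1/i\ge\theta$.

Summing over $I$ and using \eqref{eq:omega}, we obtain for $0<s<\theta$
\[
 \Omega\le C\sum_Ir\,\omega_I^{-\theta}
 \le Cw^{-(k+1)(\theta-s)}\sum_Ir\,\omega_I^{-s}
 \le Cw^{-(k+1)(\theta-s)}J_s .
\]
H\"older's inequality gives
\[
 \int\Omega^p\dd\mu\le C\Bigl(\int J_s\dd\mu\Bigr)^p\Bigl(\int w^{-(k+1)(\theta-s)p/(1-p)}\dd\mu\Bigr)^{1-p}.
\]
Choose $s$ so close to $\theta$ that $(k+1)(\theta-s)p/(1-p)\le\sigma$.
\end{proof}

\section{Proof of the Main Theorems}

\textbf{Idea of the proof.} We bound $s_\eps$ by a power of $\eps$ times one integrable function, independent of $\eps$ and $H$. A single maximal inequality then controls all horizons.

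For $F\ge0$ put $F^*(x)=\sup_{N\ge1}\frac1N\sum_{j=0}^{N-1}F(\Phi^jx)$. The maximal ergodic theorem \cite{Kr} states that
\begin{equation}\label{eq:max}
 \mu\{F^*>\lambda\}\le\lambda^{-1}\int F\dd\mu .
\end{equation}
For $T\ge1$, the interval $[0,T]$ is covered by $\lceil T\rceil\le2T$ unit windows. Hence
\begin{equation}\label{eq:cover}
 S_\eps\le2s_\eps^* .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
\textbf{Step 1: one window.}
Suppose $\theta<\infty$. Then $0<\Omega<\infty$ almost everywhere. In \eqref{eq:win1}, use $\ell_\delta\le\Omega\delta^\theta$ and choose $\delta=(\eps/\Omega^n)^{1/(1+n\theta)}$. This gives
\[
 s_\eps\le F\eps^\alpha\quad\text{for all }\eps>0,\qquad F=C\,\Omega^{1/(1+n\theta)} .
\]
The function $F$ is integrable by Lemma~\ref{lem:end}. If $\theta=\infty$, then $\alpha=1/n$. In that case \eqref{eq:win2} gives the same bound with $F=Cw_0^{-1/n}$, which is integrable by Lemma~\ref{lem:moments}(a).

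\textbf{Step 2: all horizons.}
Put $B=\sup_{\eps>0}\eps^{-\alpha}S_\eps$. By \eqref{eq:cover}, $B\le2F^*$, and \eqref{eq:max} gives the tail bound. For $\tau\ge0$ we have $B(\Phi^\tau x)\le(1+\tau)B(x)$. So $\bigcap_{j\in\mathbb Z}\Phi^j\{B<\infty\}$ is a flow-invariant set of full measure.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:level}]
By \eqref{eq:win1} and \eqref{eq:cover}, $S_\eps\le2\ell_\delta^*+\frac14$ for $\eps=c_1\delta$ and a small constant $c_1$. By \eqref{eq:max}, $\ell_\delta^*\le\frac18$ outside a set of measure at most $8\mu\{|Q|<\delta\}$. Take $x$ outside this set, so that $S_\eps(x)\le\frac12$.

Let $\|a\|^2+b^2=1$ and $\rho=\max_{y\in K}\|y\|$. If $\|a\|\le1/(4\rho+4)$, then $|a\cdot y+b|\ge\frac12$ on $K$. Otherwise $|a\cdot\Phi^tx+b|\ge\eps/(4\rho+4)$ on at least half of each interval $[0,T]$ with $T\ge1$. In both cases the quadratic form $G_T(x)$ at $(a,b)$ is at least $c\delta^2$. The last assertion is Markov's inequality.
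\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The lower bound is Lemma~\ref{lem:lower}.

\textbf{Step 1: the exponent $1/(n+1)$.}
The hypothesis implies $\frac1{n+1}<\theta-\frac12$. So $F=w_1^{-1/(n+1)}$ is integrable by Lemma~\ref{lem:moments}(a). By \eqref{eq:win2} and \eqref{eq:cover}, $S_\eps\le CF^*\eps^{1/(n+1)}$. By \eqref{eq:max}, $F^*$ is finite almost everywhere.

\textbf{Step 2: trajectories avoiding $\{Q=0\}$, $n\ge3$.}
Let $Y_+=\{x\in K:m(x)=n\}$. The set $\Phi^jY_+$ consists of the points with $Q(\Phi^tx)\ne0$ for all $t\ge-j$. These sets have equal measure and decrease to $Y$ as $j\to\infty$. Thus $\mu(Y_+\setminus Y)=0$.

Since $\frac1n<\theta-\frac12$, the function $F$ equal to $w_0^{-1/n}$ on $Y$ and to $0$ elsewhere is integrable by Lemma~\ref{lem:moments}(b). The set $Y$ is invariant. So \eqref{eq:win2} and \eqref{eq:cover} give $S_\eps\le CF^*\eps^{1/n}$ on $Y$, and $F^*$ is finite almost everywhere.

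\textbf{Step 3: trajectories avoiding $\{Q=0\}$, $n=2$.}
By Poincar\'e recurrence almost every point is recurrent. By Poincar\'e--Bendixson theory, a recurrent planar orbit is periodic or stationary. If it avoids $\{Q=0\}$, then $w_0$ has a positive lower bound on it. Apply \eqref{eq:win2} with $k=0$ to every window.
\end{proof}

\section{Proof of Optimality}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\textbf{Step 1: the system.}
Put $e_j=j$ for $3\le j<n$ and $e_n=n+k$. Let $P_j=x_2^{e_j}R_j(x_1,x_2)$, where $R_j$ is a homogeneous polynomial of degree $n+1$ with $R_j(1,0)\ne0$. Consider
\[
 \dot x_1=-x_2,\qquad\dot x_2=x_1,\qquad\dot x_j=x_1\partial_2P_j-x_2\partial_1P_j\quad(3\le j\le n).
\]
This field is divergence-free and has degree at most $2n+k+1$. Write $(x_1,x_2)=(\rho\cos\psi,\rho\sin\psi)$. Then $\dot\psi=1$, while $\rho$ and $c_j=x_j-P_j$ are first integrals. Let $K=\{1\le\rho\le2,\ |c_j|\le1\}$, with normalized Lebesgue measure.

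Every orbit in $K$ is $2\pi$-periodic. Its distance from the hyperplane $\{x_n=c_n\}$ is at most $C|\sin\psi|^{n+k}$. This proves the stated lower bound.

\textbf{Step 2: the index.}
Let $\gamma(\psi)=(\cos\psi,\sin\psi,p_3,\dots,p_n)$, where $p_j=P_j(\cos\psi,\sin\psi)$. By homogeneity, $Q$ is a power of $\rho$ times $W(\psi)=\det[\gamma'\mid\dots\mid\gamma^{(n)}]$. At $\psi\in\pi\mathbb Z$ the components of $\gamma'$ vanish to the distinct orders $0,1,\dots,n-2,n+k-1$, up to permutation. The order of their Wronskian is the sum of these numbers minus $n(n-1)/2$, which is $k$. So $\theta=1/k$ provided that all other zeros of $W$ are simple.

\textbf{Step 3: the other zeros.}
Fix $\psi\notin\pi\mathbb Z$. Since $p_j=(\sin\psi)^{e_j+n+1}R_j(\cot\psi,1)$, the coefficients of $R_j$ are in linear bijection with the jet of $p_j$ of order $n+1$ at $\psi$.

For $i\ge3$, add $\pm\gamma'$ or $\pm\gamma''$ to $\gamma^{(i)}$ so as to cancel its first two entries. Call the remaining vector $y_i\in\R^{n-2}$. The linear map from the coefficients of the $R_j$ to $(y_3,\dots,y_{n+1})$ is onto, and
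\[
 W=\det[y_3\mid\dots\mid y_n],\qquad W'=\det[y_3\mid\dots\mid y_{n-1}\mid y_{n+1}] .
\]
These are nonproportional irreducible polynomials in the $y_i$. Hence $W(\psi)=W'(\psi)=0$ has codimension at least two in the coefficients. The condition is algebraic in the coefficients and in $(\cos\psi,\sin\psi)$, so the union over $\psi\notin\pi\mathbb Z$ has codimension at least one. Choose the $R_j$ outside this union.
\end{proof}

\section{Proof for Systems with Dissipation}

We use the dimension theory of semialgebraic sets and the \L ojasiewicz inequality \cite{BCR}. Step~1 is an elementary relative of the theorem of Coutinho and Pereira \cite{CP} that very general algebraic foliations by curves, of large enough degree, have no proper invariant subvarieties of positive dimension. Here only affine subspaces are excluded, but the terms of degree above two are arbitrary.

\begin{proof}[Proof of Theorem~\ref{thm:diss}]
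\textbf{Step 1: only equilibria lie in hyperplanes.}
Let $\mathcal P$ be the space of fields of degree at most $2$. The vectors $u_j$ are polynomial in $(x,p)\in\R^n\times\mathcal P$. By Hilbert's basis theorem, there is $l$ such that at every $(x,p)$ all $u_j$ lie in $E(x,p)=\operatorname{span}(u_1,\dots,u_l)$. By analyticity, $x+E(x,p)$ is the affine hull of the trajectory through $x$. Let $\Sigma$ be the algebraic set where $\dim E(x,p)<n$.

Fix $x$ and a subspace $E$ of dimension $k<n$, and consider the fields $p$ with $E(x,p)=E$. Split each field into components in $E$ and $E^\perp$, writing $p=p_E+p_\perp$. The trajectory $\xi(t)$ solves $\dot\xi=(g_E+p_E)(\xi)$ in $x+E$, so it is determined by $p_E$. The other component must satisfy
\begin{equation}\label{eq:normal}
 p_\perp(\xi(t))\equiv-g_\perp(\xi(t)).
\end{equation}
Affine functions restricted to $\xi$ form a space of analytic germs of dimension $k+1$. It has a basis with vanishing orders $o_0<\dots<o_k$. Products of two basis elements realize the $2k+1$ distinct orders
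\[
 2o_0<o_0+o_1<2o_1<\dots<2o_k .
\]
So for given $p_E$, condition \eqref{eq:normal} imposes at least $(n-k)(2k+1)$ independent affine conditions on $p_\perp$.

The subspaces $E$ form a family of dimension $k(n-k)$. Hence the fiber of $\Sigma$ over $x$ has codimension in $\mathcal P$ at least
\[
 \min_{0\le k<n}(n-k)(k+1)=n .
\]
It follows that $\dim\Sigma\le\dim\mathcal P$. For almost every $p$, the fiber $\Sigma_p\subset\R^n$ is therefore finite. This fiber is a union of trajectories and contains all equilibria. So it is exactly the set of equilibria.

\textbf{Step 2: the estimate.}
Fix such a $p$. The continuous semialgebraic function $\max_{j\le l}|a\cdot u_j(y)|$, with $\|a\|=1$, vanishes only where $f(y)=0$. By the \L ojasiewicz inequality on a closed ball containing $K$, it is at least $c\|f(y)\|^\gamma$ for some $c,\gamma>0$. On each unit window apply \eqref{eq:sub2}, with $\lambda=c\delta^\gamma$, at the times when $\|f\|\ge\delta$. Summing over the windows gives \eqref{eq:diss} with $\beta=1/l$.

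\textbf{Step 3: the equivalence.}
For the ``if'' part, let $T\to\infty$, then $\eps\to0$, then $\delta\to0$ in \eqref{eq:diss}. Conversely, choose one hyperplane through each of the finitely many equilibria. Given $\eps>0$, for small $\delta$ the set $\{y\in K:\|f(y)\|<\delta\}$ lies in the union of their $\eps$-neighborhoods. So \eqref{eq:SF} implies the stated condition on $V_\delta$.
\end{proof}

\end{document}
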